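# Behavioral mean-variance portfolio selection with an exponential exit time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile approach to portfolio selection under probability distortion rests on Dybvig's price of a distribution, which presupposes a known horizon. This paper finds the corresponding price when discounted wealth is evaluated at an independent exponential exit time, in a market with constant coefficients and cone constraints. For every distribution with finite variance, the least capital needed to approach it is the point where the solutions of two scalar differential equations cross. This price is not the supremum of Dybvig prices over pricing kernels, yet it is convex in the quantile function. Convexity can fail when the exit time takes only two values.

The price is then applied to the behavioral mean-variance problem, with or without prohibitions of short-selling and bankruptcy, for smooth distortions bounded below by a multiple of the identity. The problem reduces to a one-parameter family of convex programs, and an efficient strategy exists for every target above the initial wealth. Every such strategy is a time-independent feedback, and its exit wealth has a positive continuous density on an interval. Thus the jump in optimal wealth found for a known horizon disappears.

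## 1. Introduction

Markowitz (1952) described investment as a trade-off between the mean and the variance of wealth at the end of a period. Two features of actual investors are missing from that description. They weight probabilities nonlinearly (Tversky & Kahneman, 1992), and they seldom know when the period will end.

Probability distortion rules out dynamic programming and destroys convexity in the payoff. Jin and Zhou (2008) and He and Zhou (2011) restored convexity by optimizing over the quantile function $G$ of terminal wealth; see also Xu (2016). Their method uses the formula of Dybvig (1988): in a complete market with pricing kernel $\rho$, the cheapest payoff with quantile function $G$ costs

$$c_\rho(G)=\int_0^1G(z)F_\rho^{-1}(1-z)\,dz. \tag{1.1}$$

Bi, Jin, and Meng (2018) used this method to study a mean-variance problem in which gains and losses are distorted separately. They treated several shapes of distortion and found that the optimal wealth can jump over the target. They also conjectured that the frontier is quadratic, and left short-selling and bankruptcy constraints open. For incomplete markets, Bernard and Sturm (2026) extend (1.1) after relaxing the target distribution in convex order. That relaxation suits preferences which respect the concave order, a property that inverse S-shaped distortions lack.

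Uncertain horizons have a separate literature. Merton (1971) and Blanchet-Scalliet, El Karoui, Jeanblanc, and Martellini (2008) consider concave expected utility. Martellini and Urošević (2006) and Yu (2013) consider the undistorted mean-variance criterion, and Bayraktar and Young (2016) maximize the probability of reaching a goal. Dehm, Nguyen, and Stadje (2020) show that concavification, the usual remedy for a non-concave utility, fails under an independent random horizon.

Is there, then, a quantile approach for an investor who does not know her exit time? To our knowledge, no counterpart of (1.1) has been available. With a known horizon, any desired gamble can be postponed to the last moment. With an unpredictable exit, the investor must already hold the desired distribution while she is earning the risk premium.

We answer the question for an independent exponential exit time and constant market coefficients, with wealth measured in units of the bond. There are three contributions.

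First, we compute the price of every distribution with finite variance. When the distribution has a positive, locally Lipschitz density on an interval, we also give the unique cheapest strategy that attains it (Theorem 3.2).

Second, we prove that the price is convex in the quantile function (Theorem 3.1). The budget set in quantile space is therefore convex, whatever the preferences. This does not come from pricing kernels (Example 6.2), and it is false for general exit times (Proposition 6.1).

Third, we treat the behavioral mean-variance problem, including both constraints mentioned above, for distortions satisfying Assumption 2.2. We prove existence, reduce the problem to convex programs, and show that the optimal wealth has neither gaps nor atoms. Without a wealth floor, the frontier is quadratic (Theorem 5.1).

The closest probabilistic work is that of Cox, Hobson, and Obłój (2011). Following a proposal of Carr, they construct a martingale diffusion with a given law at an exponential time; see also Klimmek (2012). Our replicating strategy reduces to their formula when the risk premium vanishes. Describing a controlled process by its occupation measure is standard (Kurtz & Stockbridge, 1998), and Guo, Langrené, Loeper, and Ning (2020) steer wealth to a prescribed law at a fixed date. Convexity in the quantile function is the displacement convexity of McCann (1997), and our proof of it uses the elementary inequality behind Benamou and Brenier (2000).

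Section 2 formulates the problem, and Section 3 derives the price of a distribution. Section 4 studies the optimal wealth. Section 5 gives the efficient frontier and strategy, Section 6 contains examples, and Section 7 concludes.

## 2. Problem formulation

### 2.1. The financial market

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. There are a bond and $d$ stocks, with a constant interest rate, a constant excess return vector $B$ and a constant invertible volatility matrix $\sigma$. Put $\theta=\sigma^{-1}B$.

All amounts, including targets and floors, are expressed in units of the bond. If $\pi(t)$ is the vector of amounts held in the stocks and $p(t)=\sigma^\top\pi(t)$, then wealth satisfies

$$dx(t)=p(t)^\top\big(\theta\,dt+dW(t)\big),\qquad x(0)=x_0. \tag{2.1}$$

We require $\pi(t)\in\Pi$, where $\Pi$ is a closed convex cone. The choice $\Pi=\mathbb R^d_+$ prohibits short-selling. As in Li, Zhou, and Lim (2002), the constraint enters through the projection $\hat\theta$ of $\theta$ on $\sigma^\top\Pi$.

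**Assumption 2.1.** The exit time $\tau$ is exponential and independent of $\mathcal F_\infty$, and $\hat\theta\ne0$.

Choose the unit of time so that $\mathbb E\tau=1$, and set $\beta=|\hat\theta|$ and $e=\hat\theta/\beta$. For $p\in\sigma^\top\Pi$,

$$p^\top\theta\le\beta|p|,\quad\text{with equality if and only if }p=|p|e. \tag{2.2}$$

A portfolio is *admissible* if it is progressively measurable, takes values in $\Pi$, and satisfies $\mathbb E\int_0^\tau|p|^2dt<\infty$. Then $x(\tau)\in L^2$, by the inequality $\int_0^\infty \mathrm e^{-t}(\int_0^t q)^2dt\le4\int_0^\infty \mathrm e^{-t}q^2dt$. We repeatedly use the identity $\mathbb E\int_0^\tau Z(t)\,dt=\mathbb EZ(\tau)$ for progressively measurable $Z$.

### 2.2. The behavioral mean-variance problem

**Assumption 2.2.** The distortions $w_\pm$ are increasing bijections of $[0,1]$, continuously differentiable on $(0,1)$, and $w_\pm(z)\ge\underline w\,z$ for some $\underline w>0$.

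The lower bound restricts only the behavior near zero. It holds for concave distortions and for those that overweight small probabilities. It excludes $w(z)=z^2$.

Let $\mathbb G$ be the set of left-continuous nondecreasing functions in $L^2(0,1)$. We identify $G\in\mathbb G$ with the law $\mu$ whose quantile function it is, and write $F$ for the distribution function. Following Bi et al. (2018), the distorted first and second moments about $k$ are

$$\begin{aligned}
\Phi(k)&=\int_k^\infty w_+(1-F)\,dy-\int_{-\infty}^kw_-(F)\,dy\\
&=\int_0^1\big[(G-k)^+w_+'(1-z)-(G-k)^-w_-'(z)\big]dz,\\
\mathcal E(k)&=2\int_k^\infty(y-k)w_+(1-F)\,dy+2\int_{-\infty}^k(k-y)w_-(F)\,dy\\
&=\int_0^1\big[((G-k)^+)^2w_+'(1-z)+((G-k)^-)^2w_-'(z)\big]dz.
\end{aligned}$$

If $\mathcal E$ is finite, then $\mathcal E'=-2\Phi$ and $\Phi'\le-\underline w$. Hence $\Phi$ has a unique zero $m(\mu)$, the *behavioral mean*. The *behavioral variance* is

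$$\widetilde V(\mu)=\mathcal E(m(\mu))=\min_k\mathcal E(k).$$

For $\lambda\ge0$ and $b\in\mathbb R$, we have $m(\lambda G+b)=\lambda m(G)+b$ and $\widetilde V(\lambda G+b)=\lambda^2\widetilde V(G)$. Also $\mathcal E(k)\ge\underline w\int(G-k)^2$.

Fix a target $k>x_0$ and a floor $L\in[-\infty,x_0)$. The problem, posed at time zero, is

$$\min\ \widetilde V(x(\tau))\quad\text{subject to}\quad m(x(\tau))=k,\quad x(\cdot)\ge L,\quad\pi\text{ admissible}. \tag{2.3}$$

Taking $L=0$ prohibits bankruptcy. Only laws with finite $\mathcal E$ are counted as feasible.

## 3. The price of a distribution

No preferences appear in this section. We introduce two auxiliary equations, use them to define a functional $c$, prove that $c$ is convex, and identify it as the price.

### 3.1. The auxiliary equations

Let $J=(t_0,t_1)$ be a bounded or unbounded interval. A *triple* on $J$ consists of finite nonnegative functions $(\phi,P,C)$ such that $\sqrt\phi\in L^1(J)$, $P$ is nondecreasing, $C$ is nonincreasing, and $\phi=0$ a.e. on $\{P=0\}$. Consider

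$$\begin{aligned}
N_-'&=\sqrt{2\phi\,(P+\beta N_-)^+},&N_-(t_0+)&=0,\\
-N_+'&=\sqrt{2\phi\,(C-\beta N_+)^+},&N_+(t_1-)&=0.
\end{aligned} \tag{3.1}$$

Solutions are understood to be locally absolutely continuous. A *subsolution* has the same regularity and boundary value, and satisfies the differential equation with "$\le$" in place of "$=$".

**Lemma 3.1.** *Each equation in (3.1) has a unique solution. A subsolution on a subinterval adjacent to the relevant endpoint lies below the solution there.*

The proof is in Appendix A. It follows that

$$R(\phi,P,C):=\inf_J\,(N_-+N_+)$$

is nondecreasing in each argument and positively homogeneous in the triple.

### 3.2. Definition of the price

Let $\mu\in\mathbb G$ have mean $\bar\mu$. Let $\ell_-\le\ell_+$ be the ends of its support, and put $I=(\ell_-,\ell_+)$. Write $f=F'$ and $g=G'$ for the almost-everywhere derivatives; $\mu$ need not have a density. The put and call functions are

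$$P(y)=\int_{-\infty}^yF,\qquad C(y)=\int_y^\infty(1-F),\qquad P(y)-C(y)=y-\bar\mu.$$

Since $\int(1+y^2)f<\infty$, the Cauchy–Schwarz inequality gives $\sqrt f\in L^1$. Thus $(f,P,C)$ is a triple on $\mathbb R$. Define

$$A_-=P+\beta N_-,\qquad A_+=C-\beta N_+.$$

Because $A_-$ is nondecreasing and $A_+\le C$, we have

$$N_-(y)\le\sqrt{2A_-(y)}\int_{-\infty}^y\!\sqrt f,\qquad \sqrt{A_-(y)}\le\sqrt{P(y)}+\sqrt2\beta\int_{-\infty}^y\!\sqrt f,\qquad N_+(y)\le\sqrt{2C(y)}\int_y^\infty\!\sqrt f. \tag{3.2}$$

**Lemma 3.2.** *Suppose that $\mu$ is not a point mass. Then $A_-$ is positive exactly on $(\ell_-,\infty)$. The function $A_+$ vanishes on $[\ell_+,\infty)$ and is bounded away from zero on $(-\infty,y]$ for each $y<\ell_+$. They solve*

$$\begin{aligned}
A_-'&=F+\beta\sqrt{2fA_-},&A_-(-\infty)&=0,\\
-A_+'&=1-F-\beta\sqrt{2fA_+},&A_+(+\infty)&=0.
\end{aligned} \tag{3.3}$$

*There is a unique point $c(\mu)\in I$ at which $A_-=A_+$, and $A_--A_+$ has the sign of $y-c(\mu)$. The function $y+A_+(y)-A_-(y)$ is nondecreasing to the left of $c(\mu)$ and nonincreasing to the right. Consequently,*

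$$c(\mu)=\max_y\{y+A_+(y)-A_-(y)\}=\bar\mu-\beta R(f,P,C). \tag{3.4}$$

**Proof.** The assertion on $A_-$ is immediate, and so is the vanishing of $A_+$ on $[\ell_+,\infty)$. Wherever $A_+<0$, we have $A_+'=F-1\le0$. A negative value would therefore contradict $A_+(+\infty)=0$. This proves $A_+\ge0$ and (3.3).

Suppose that $A_+(y)=0$ for some $y<\ell_+$. Put $M=\max_{[y,y+\delta]}A_+$ and $\eta^2=2\beta^2\int_y^{y+\delta}f$. For $0\le t\le\delta$,

$$A_+(y+t)\le-t\,(1-F(y+\delta))+\eta\sqrt{\delta M}.$$

Hence $M\le\eta^2\delta$, and $A_+(y+\delta)\le\delta(\eta^2-1+F(y+\delta))<0$ for small $\delta$. This is impossible. Since $A_+(-\infty)=\infty$ by (3.2), the lower bound on half-lines follows.

The difference $\Delta=A_--A_+$ satisfies

$$\Delta'=1+b\Delta,\qquad b=\frac{\beta\sqrt{2f}}{\sqrt{A_-}+\sqrt{A_+}}\in L^1_{\rm loc}.$$

Thus $\Delta\exp(-\int_0^yb)$ is strictly increasing. We have $\Delta\ge y-\bar\mu$, so $\Delta$ is eventually positive. It cannot be nonnegative on all of $\mathbb R$, since then $\Delta'\ge1$ on $\mathbb R$. So it has exactly one zero, which lies in $I$ by the first part. Finally, $(y-\Delta)'=-b\Delta$ and $y-\Delta=\bar\mu-\beta(N_-+N_+)$. $\square$

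For a point mass we put $c(\mu)=\bar\mu$, in agreement with (3.4). If $\beta$ were zero, $c(\mu)$ would be the strike at which the put and the call have the same value, namely the mean. The risk premium raises the first curve and lowers the second.

### 3.3. Formulation via quantiles

For almost every $z$, either $g(z)=0$, or $F$ has derivative $1/g(z)$ at $G(z)$. Conversely, $g(z)=1/F'(G(z))$ whenever this derivative is finite and positive. On the set where $F'$ is finite, $\mu$ equals $f\,dy$. Therefore, for Borel $\chi\ge0$,

$$\int_{-\infty}^{G(z)}\chi\sqrt f\,dy=\int_0^z\chi(G)\sqrt g\,du. \tag{3.5}$$

It follows that $N_\pm\circ G$ solve (3.1) on $(0,1)$ for the triple $(g,P_G,C_G)$, where

$$P_G(z)=\int_0^z(G(z)-G(u))\,du,\qquad C_G(z)=\int_z^1(G(u)-G(z))\,du.$$

The functions $N_\pm$ are continuous, and they are locally constant off the support of $\mu$. With $a_\pm=A_\pm\circ G$, formula (3.4) thus becomes

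$$c(G)=\sup_z\{G(z)+a_+(z)-a_-(z)\}=\int_0^1G-\beta R(g,P_G,C_G). \tag{3.6}$$

The point of this change of variable is that the new triple is linear in $G$.

**Theorem 3.1.**

(i) *For $G,G_1,G_2\in\mathbb G$, $\lambda\ge0$ and $b\in\mathbb R$,*
$$c(\lambda G+b)=\lambda c(G)+b,\qquad c(G_1+G_2)\le c(G_1)+c(G_2).$$
*In particular, $c$ is convex on $\mathbb G$.*

(ii) *If $\mu_n\to\mu$ weakly with bounded second moments, then $c(\mu)\le\liminf c(\mu_n)$.*

(iii) *If $\gamma$ is a centered normal density, then $c(\mu*\gamma)\le c(\mu)$.*

**Proof.** (i) The identity follows from (3.6). For nonnegative numbers,

$$\sqrt{g_1a_1}+\sqrt{g_2a_2}\le\sqrt{(g_1+g_2)(a_1+a_2)}.$$

Since $a_\pm\ge0$, the sums of the solutions for $G_1$ and $G_2$ are subsolutions for $G_1+G_2$. By Lemma 3.1, $R(g,P_G,C_G)$ is superadditive in $G$.

(ii) Pass to a subsequence along which $c(\mu_n)$ tends to its lower limit. We have $\int|F_n-F|\to0$, so the means converge, and $P_n\to P$ and $C_n\to C$ uniformly.

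The functions $\sqrt{f_n}$ are bounded in $L^2((1+y^2)dy)$. Along a further subsequence they converge weakly in this space, and hence weakly in $L^1$, to some $\omega\ge0$. For continuous compactly supported $\chi\ge0$,

$$\int\chi\omega^2\le\liminf\int\chi f_n\le\int\chi\,d\mu.$$

Thus $\omega\le\sqrt f$ a.e.

By (3.2) and the weighted $L^2$ bound, the solutions $N^n_-$ are bounded and equicontinuous on each $[-\infty,y]$. The same holds for $N_+^n$ on each $[y,\infty]$. Their subsequential limits solve (3.1) with $\phi=\omega^2$, so they are subsolutions for $(f,P,C)$. Hence $\limsup R(f_n,P_n,C_n)\le N_-(y)+N_+(y)$ for every $y$, along that subsequence. Now use (3.4).

(iii) The put and call functions of $\mu*\gamma$ are $P*\gamma$ and $C*\gamma$, and its density is at least $f*\gamma$. By Cauchy–Schwarz,

$$\sqrt{fA_\pm}*\gamma\le\sqrt{(f*\gamma)(A_\pm*\gamma)}.$$

So $N_\pm*\gamma$, which are finite by (3.2), are subsolutions for $\mu*\gamma$. Their sum is at least $R(f,P,C)$ everywhere. $\square$

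### 3.4. Replication of a distribution

Call $\mu\in\mathbb G$ *regular* if it has a density that is positive and locally Lipschitz on $I$. For such a law, put

$$A=\min\{A_-,A_+\},\qquad s=\sqrt{2A/f}\quad\text{on }I. \tag{3.7}$$

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\mu\in\mathbb G$.*

(i) *If an admissible portfolio gives $x(\tau)\sim\mu$, then $x(0)\ge c(\mu)$.*

(ii) *If $\mu$ is regular, then, up to null sets, exactly one admissible portfolio has $x(0)=c(\mu)$ and $x(\tau)\sim\mu$. It is $p(t)=s(x(t))e$, and its wealth never leaves $I$.*

(iii) *We have*
$$c(\mu)=\inf\ \liminf_{n\to\infty}x_n(0), \tag{3.8}$$
*where the infimum is over sequences of admissible wealth processes for which the quantile functions of $x_n(\tau)$ converge to $G$ in $L^2$.*

**Proof.** (i) Write $X=x(\tau)$ and $p=p(\tau)$, and set

$$N(y)=\beta^{-1}\mathbb E[p^\top\theta;\,X<y],\qquad U(y)=P(y)-(y-x_0)^++\beta N(y).$$

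Apply Itô's formula to $x\mapsto\int\chi(y)(y-x)^+dy$, with $\chi$ continuous and compactly supported. This gives

$$\tfrac12\,\mathbb E[\chi(X)|p|^2]=\int\chi\,U\,dy. \tag{3.9}$$

In particular, $p=0$ a.s. on $\{X\in E\}$ whenever $E$ is Lebesgue null. Hence $N$ is absolutely continuous and $U\ge0$. By (2.2), for almost every $y$,

$$N'(y)\le f(y)\,\mathbb E\big[|p|\,\big|X=y\big]\le f(y)\sqrt{\mathbb E\big[|p|^2\big|X=y\big]}=\sqrt{2f(y)U(y)}. \tag{3.10}$$

On $(-\infty,x_0]$ we have $U=P+\beta N$, so Lemma 3.1 gives $U\le A_-$. Since $\beta N(\infty)=\bar\mu-x_0$, on $[x_0,\infty)$ we have $U=C-\beta(N(\infty)-N)$, and Lemma 3.1 gives $U\ge A_+$. Thus $A_+(x_0)\le A_-(x_0)$, which means $x_0\ge c(\mu)$.

(ii) Let $x_0=c(\mu)$. On $I$, the function $s$ is positive and locally Lipschitz, and

$$\tfrac12s^2f=A,\qquad A'=F-\mathbf 1_{y>x_0}+\beta sf. \tag{3.11}$$

Moreover, $\int A<\infty$. At $+\infty$ this follows from $A\le C$. At $-\infty$ it follows from (3.2) and Hardy's inequality $\int_{-\infty}^0(\int_{-\infty}^y\sqrt f)^2dy\le4\int y^2f$.

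*Admissibility.* Let $x(\cdot)$ be the strong solution of $dx=s(x)(\beta\,dt+e^\top dW)$ with $x(0)=x_0$, up to its exit time $\zeta$ from $I$. Take a continuous $\chi\ge0$ with compact support in $I$. Choose $[y_1,y_2]\subset I$ whose interior contains $x_0$ and this support. Let $\varphi\ge0$ solve

$$\varphi-\beta s\varphi'-\tfrac12s^2\varphi''=\chi,\qquad\varphi(y_1)=\varphi(y_2)=0.$$

Then $\varphi(x_0)$ is the expectation of $\chi(x(\tau))$ on the event that $\tau$ precedes the exit from $(y_1,y_2)$. Multiply the equation by $f$ and integrate by parts, using (3.11):

$$\int\chi f=\varphi(x_0)+A(y_1)\varphi'(y_1)-A(y_2)\varphi'(y_2)\ge\varphi(x_0).$$

Letting $[y_1,y_2]$ increase to $I$, we find that $x(\tau)$ has, on $\{\tau<\zeta\}$, a density $\hat f\le f$. Therefore

$$\mathbb E\int_0^{\tau\wedge\zeta}s(x(t))^2dt\le2\int A<\infty.$$

On $\{\zeta<\infty\}$, wealth consequently converges to a finite endpoint of $I$. Setting $p=0$ after $\zeta$ gives an admissible portfolio.

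*The exit law.* Let $\hat F$ be the distribution function of $x(\tau)$, and let $\hat U$ be the function in (3.9) for this portfolio. On $I$ we have $\hat U=s^2\hat f/2\le A$ and

$$(A-\hat U)'=F-\hat F+\beta s(f-\hat f).$$

If $x(\tau)$ had mass $\alpha>0$ at $\ell_-$, then $\hat U(\ell_-+\delta)\ge\alpha\delta$ for small $\delta$. But (3.2) and Cauchy–Schwarz give $A(\ell_-+\delta)=o(\delta)$. So there is no such mass, and $\hat F\le F$ on $I$.

Thus $A-\hat U$ is nonnegative and nondecreasing. It tends to zero at $\ell_+$, because $A$ does. Hence it vanishes, $\hat f=f$, and $\zeta=\infty$ a.s.

*Uniqueness.* Take any admissible portfolio with $x_0=c(\mu)$ and exit law $\mu$. By the proof of (i), $U(x_0)=A_\pm(x_0)$. On $(-\infty,x_0]$, (3.10) shows that $A_--U\ge0$ is nondecreasing, so it vanishes. On $[x_0,\ell_+)$,

$$(U-A_+)'\le\beta\sqrt{f/(2A_+)}\,(U-A_+),$$

so $U=A_+$ by Gronwall's inequality. Hence $U=A$ on $I$, and equality holds throughout (3.10). By (2.2), $p(\tau)=s(x(\tau))e$ a.s. Since $\tau$ is independent and has a positive density, $p(t)=s(x(t))e$ for almost every $(t,\omega)$. Pathwise uniqueness completes the argument.

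(iii) Part (i) and Theorem 3.1(ii) give "$\le$". Convolutions of $\mu$ with normal laws of vanishing variance are regular. Part (ii) and Theorem 3.1(iii) therefore give "$\ge$". $\square$

## 4. The optimal attainable wealth

Assumptions 2.1 and 2.2 are in force throughout this section. By Theorem 3.2(i), problem (2.3) is relaxed by the *quantile problem*

$$\min_{G\in\mathbb G}\ \widetilde V(G)\quad\text{subject to}\quad m(G)\ge k,\quad c(G)\le x_0,\quad G\ge L. \tag{4.1}$$

Denote its value by $V^*$. We show that it has a solution and that every solution is regular, so that nothing is lost in the relaxation. The letter $K$ denotes positive constants, independent of the small parameters $\varepsilon$ and $\delta$.

### 4.1. Feasibility and existence

**Proposition 4.1.** *Problem (4.1) has a solution, and $0<V^*<\infty$. Every solution has $m=k$ and $c=x_0$. There is a constant $K_0$ such that, for every $\eta\ge0$ and every $G\in\mathbb G$ with $G\ge L$,*

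$$m(G)\ge k-\eta\ \text{ and }\ \widetilde V(G)\le V^*+\eta\quad\Longrightarrow\quad c(G)\ge x_0-K_0\eta. \tag{4.2}$$

**Proof.** Choose a finite $L'\in[L,x_0)$ and $\lambda>1/\beta$. Use $p=\lambda(x-L')e$ until $x-L'$ reaches a level $b$, and then stop trading. This level is reached before $\tau$ with probability $((x_0-L')/b)^q$, where $q\in(0,1)$ solves $\beta\lambda q+\frac12\lambda^2q(q-1)=1$. For large $b$,

$$\Phi(k)\ge\underline w\,(L'+b-k)\Big(\frac{x_0-L'}b\Big)^q-(k-L')>0.$$

By Theorem 3.2(i), this bounded exit law is feasible.

Next, suppose that $G\ge L$, $c(G)\le x_0$ and $m(G)-c(G)\ge k-x_0$. Then

$$x_0+t\,(G-c(G)),\qquad t=\frac{k-x_0}{m(G)-c(G)}\le1, \tag{4.3}$$

is feasible, with behavioral mean $k$, price $x_0$ and behavioral variance $t^2\widetilde V(G)$.

We may therefore take a minimizing sequence with $m=k$. Its second moments are bounded, so a subsequence converges weakly to some $\mu$, which respects the floor. Fatou's lemma gives $\mathcal E(k)\le V^*$ for $\mu$. The region $|y-k|>M$ contributes at most $\mathcal E(k)/(2M)$ to the integrals defining $\Phi(k)$, so the equality $\Phi(k)=0$ passes to the limit. Theorem 3.1(ii) gives $c(\mu)\le x_0$. Thus $\mu$ is optimal.

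A point mass is infeasible, so $V^*>0$. For any solution, (4.3) forces $t=1$, that is, $m=k$ and $c=x_0$.

To prove (4.2), we may assume that $\delta=x_0-c(G)$ exceeds $\eta$. Then (4.3) gives

$$V^*\Big(1+\frac{\delta-\eta}{k-x_0}\Big)^2\le V^*+\eta.$$

Hence $K_0=1+(k-x_0)/(2V^*)$ suffices. $\square$

### 4.2. Absence of gaps and interior atoms

For the rest of this section, fix a solution $\mu$ of (4.1). Put $z_-=\mu(\{\ell_-\})$ and $z_+=1-\mu(\{\ell_+\})$. An infinite endpoint has mass zero.

**Lemma 4.1.** *We have $f>0$ a.e. on $I$, and $g>0$ a.e. on $(z_-,z_+)$.*

**Proof.** We show that otherwise a perturbation of size $\varepsilon$ would save capital of order $\sqrt\varepsilon$.

*Step 1.* Let $(\phi,P,C)$ stand for either triple of $\mu$. In this step, write $a_-=P+\beta N_-$ and $a_+=C-\beta N_+$ in either case. Suppose that $\phi=0$ on a compact set $E$ of positive measure, contained in $I$ or in $(z_-,z_+)$ respectively. We claim that, for $0<\varepsilon\le1$,

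$$R(\phi+\varepsilon\mathbf 1_E,P,C)\ge R(\phi,P,C)+\sqrt\varepsilon/K. \tag{4.4}$$

Let $D_\pm\ge0$ be the increases in $N_\pm$. Using $\sqrt{(a-t)^+}\ge\sqrt a-t/\sqrt a$ for $t\ge0$, we obtain

$$D_-'\ge\sqrt{2\varepsilon a_-}\,\mathbf 1_E,\qquad -D_+'\ge\sqrt{2\varepsilon a_+}\,\mathbf 1_E-\beta\sqrt{2(\phi+\mathbf 1_E)/a_+}\;D_+,$$

the second inequality holding to the left of $\max E$. By Lemma 3.2, $a_\pm$ are bounded away from zero on $E$, and the coefficient of $D_+$ is integrable to the left of $\max E$. Hence

$$D_-(t)\ge\sqrt\varepsilon\,|E\cap(-\infty,t)|/K,\qquad D_+(t)\ge\sqrt\varepsilon\,|E\cap(t,\infty)|/K.$$

Adding these bounds proves (4.4).

*Step 2.* Suppose that $g=0$ on such a set $E$. Put $G_\varepsilon(z)=G(z)+\varepsilon|E\cap(0,z)|$. Its triple dominates $(g+\varepsilon\mathbf 1_E,P_G,C_G)$, so

$$c(G_\varepsilon)\le x_0-\sqrt\varepsilon/K+O(\varepsilon).$$

But $G_\varepsilon\ge L$, $m(G_\varepsilon)\ge k$ and $\widetilde V(G_\varepsilon)\le V^*+O(\varepsilon)$. This contradicts (4.2).

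*Step 3.* Suppose that $f=0$ on such a set $E$. Choose a compact interval $Q$ with $E\subset Q\subset\bar I$ and $\mu(Q)>0$, on whose interior $F$ is bounded away from 0 and 1. If $\mu(I)>0$, we can take $Q\subset I$. Otherwise $\mu$ is a two-point law, and we take $Q=\bar I$. For small $\varepsilon$, put

$$\mu_\varepsilon=\mu+\varepsilon\big(\mathbf 1_E\,dy-|E|\,\mu(\cdot\mid Q)\big).$$

Its triple dominates $(1-K\varepsilon)(f+\varepsilon\mathbf 1_E,P,C)$. Its distribution function differs from $F$ by $O(\varepsilon)$, and only on $Q$. So $\bar\mu$, $\Phi(k)$ and $\mathcal E(k)$ change by $O(\varepsilon)$, and so does $m$, because $\Phi'\le-\underline w$. Again (4.4) contradicts (4.2). $\square$

By (3.5), it follows that $G$ is locally absolutely continuous on $(0,1)$ and that $\mu$ is absolutely continuous on $I$. In particular, $G$ maps $(z_-,z_+)$ homeomorphically onto $I$.

### 4.3. The optimality equations

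Both $x_0$ and $k$ belong to $I$. Put $z_0=F(x_0)$ and $z_1=F(k)$, so that $z_1$ is the probability of missing the target. Define

$$\nu(z)=w_-'(z)\mathbf 1_{z<z_1}+w_+'(1-z)\mathbf 1_{z\ge z_1},\qquad j(z)=\mathbf 1_{z\ge z_0}-z. \tag{4.5}$$

On $(z_-,z_+)$, let

$$a=\min\{a_-,a_+\},\qquad v=\sqrt{\frac g{2a}},\qquad\xi(z)=\exp\Big(-\beta\int_{z_0}^zv\Big).$$

**Lemma 4.2.** *The density $f$ has a positive, locally Lipschitz version on $I$. There are constants $\lambda_0,\lambda_1$ and a positive, locally Lipschitz function $h$ such that, with $\psi=(\lambda_0-\lambda_1(G-k))\nu$, almost everywhere on $(z_-,z_+)$,*

$$v=\frac{\beta\xi}{2h},\quad \xi'=-\beta v\xi,\quad h'=\psi-\xi-\beta jv\xi,\quad a'=2av(\beta-jv),\quad G'=2av^2. \tag{4.6}$$

**Proof.** Let $\gamma$ be bounded and measurable, with compact support in $(z_-,z_+)$, and put $H(z)=\int_0^z\gamma g$. For small $|\varepsilon|$, the function $G+\varepsilon H$ belongs to $\mathbb G$ and respects the floor. A dot denotes the derivative at $\varepsilon=0$. Since $H$ is bounded and $G\ne k$ a.e., differentiation of $\Phi$ and $\mathcal E$ gives

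$$\dot m=\frac{\int H\nu}{\int\nu},\qquad\dot{\widetilde V}=2\int H(G-k)\nu. \tag{4.7}$$

To differentiate the price, write (3.3) in the quantile variable:

$$a_-'=zg+\beta\sqrt{2ga_-},\qquad a_+'=-(1-z)g+\beta\sqrt{2ga_+}. \tag{4.8}$$

The perturbation replaces $g$ by $(1+\varepsilon\gamma)g$. It leaves $a_-$ unchanged to the left of the support of $\gamma$, and $a_+$ unchanged to its right. On compact subintervals of $(z_-,z_+)$, both functions are bounded away from zero. There the right sides of (4.8) are smooth in $(a_\pm,\varepsilon)$, with integrable bounds. Hence $a_\pm$ are differentiable in $\varepsilon$, locally uniformly in $z$, and

$$(\xi\dot a_\pm)'=-\gamma g\,\xi\Big(j-\frac\beta{2v}\Big),$$

for $\dot a_-$ on $(z_-,z_0)$ and for $\dot a_+$ on $(z_0,z_+)$.

By Lemma 3.2, the function maximized in (3.6) is unimodal for each $\varepsilon$. At $\varepsilon=0$ its only maximizer is $z_0$, because $f>0$ a.e. on $I$. The maximizers therefore converge to $z_0$, and

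$$\dot c=H(z_0)+\dot a_+(z_0)-\dot a_-(z_0)=\int\gamma g\Big(\mathbf 1_{z<z_0}+j\xi-\frac{\beta\xi}{2v}\Big)dz.$$

Both signs of $\varepsilon$ are allowed, so (4.2) shows that $\dot c=0$ whenever $\dot m=\dot{\widetilde V}=0$. Thus $\dot c$ is a linear combination of the two functionals in (4.7). For suitable $\lambda_0,\lambda_1$,

$$\dot c=\int H\psi=\int\gamma g\,\Psi,\qquad\Psi(z):=\int_z^1\psi.$$

Since $\gamma$ is arbitrary and $g>0$ a.e., we obtain

$$\frac{\beta\xi}{2v}=h:=\mathbf 1_{z<z_0}+j\xi-\Psi\quad\text{a.e.} \tag{4.9}$$

The two jumps at $z_0$ cancel, so $h$ is locally absolutely continuous and nonnegative. Equations (4.6) follow from (4.8) and (4.9), and they imply

$$(h^2)'=-\beta^2j\xi^2+2h(\psi-\xi).$$

Suppose that $h(z)=0$ at some $z\in(z_-,z_0]$. Since $\psi$ is locally bounded, $(h^2)'>0$ just to the left of $z$, which is impossible. If $h(z)=0$ at some $z\in(z_0,z_+)$, then $(h^2)'<0$ just to the right of $z$, which is also impossible.

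Hence $h>0$, and $v$ has a continuous positive version. By (4.6), $\xi$, $h$ and $a$ are locally Lipschitz. So are $v$, $g=2av^2$ and $f=1/(g\circ F)$. $\square$

### 4.4. Absence of atoms at the endpoints

**Lemma 4.3.** *We have $z_-=0$ and $z_+=1$. Hence $\mu$ is regular.*

**Proof.** Quantities belonging to a perturbed law carry a check mark.

*The lower endpoint.* Suppose that $z_->0$. Move a mass $\varepsilon<z_-/2$ from $\ell_-$ to the uniform distribution on $(\ell_-,y_\delta)$, where $y_\delta=\ell_-+\delta<x_0$. This neither lowers $m$ nor raises $\mathcal E(k)$.

Since $\int_{\ell_-}^{y_\delta}\sqrt f=o(\sqrt\delta)$, (3.2) gives $A_-(y_\delta)=P(y_\delta)+o(\delta)$. On the other hand, $\check f\ge\varepsilon/\delta$ on $(\ell_-,y_\delta)$ and $\check P(\ell_-+t)\ge z_-t/2$. Hence

$$\check A_-(y_\delta)\ge P(y_\delta)-\varepsilon\delta+\tfrac23\beta\sqrt{\varepsilon z_-}\;\delta.$$

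Choose first $\varepsilon$ and then $\delta$ small, so that $\check A_-(y_\delta)>A_-(y_\delta)$. To the right of $y_\delta$, the equations (3.3) are unchanged. There $\check A_->A_-$ and $\check A_+=A_+$. Thus $c(\check\mu)<x_0$, contrary to (4.2) with $\eta=0$.

*The upper endpoint.* Suppose that $\alpha=1-z_+>0$. By (3.2),

$$N_+(\ell_+-t)=o(t),\qquad A_+(\ell_+-t)=\alpha t+o(t). \tag{4.10}$$

We first show that

$$\int_{x_0}^{\ell_+}\sqrt{\frac f{2A_+}}\,dy=\int_{z_0}^{z_+}v\,dz<\infty. \tag{4.11}$$

If not, then $\xi\to0$ and $h\to-\Psi(z_+)$ as $z\uparrow z_+$. A positive limit of $h$ would make $v=\beta\xi/(2h)$ bounded. Therefore

$$0=\Psi(z_+)=\big(\lambda_0-\lambda_1(\ell_+-k)\big)\,w_+(\alpha),$$

so that $\psi=\lambda_1(\ell_+-G)\nu$. By (4.10), $|\Psi|\le K(\ell_+-G)\le Ka$ near $z_+$. Since $j\ge\alpha$ on $(z_0,z_+)$, (4.6) gives

$$\big(\log(a/\xi^2)\big)'=4\beta v-2jv^2\le2\beta^2/\alpha.$$

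Thus $\Psi=O(\xi^2)$ and $h/\xi\to\alpha$. Again $v$ is bounded, a contradiction. This proves (4.11).

Now move a mass $\varepsilon<\alpha/2$ from $\ell_+$ to the uniform distribution on $(y_\delta,\ell_+)$, where $y_\delta=\ell_+-\delta>k$. Then $\mathcal E(k)$ does not rise, and $m$ falls by at most $K\varepsilon\delta$. For $0<t\le\delta$, (3.2) gives

$$\check N_+(\ell_+-t)\le t\sqrt{2\big(\varepsilon+\mu((y_\delta,\ell_+))\big)}.$$

Hence $\check A_+(\ell_+-t)\ge\alpha t/4$ when $\varepsilon$ and $\delta$ are small. Inserting this bound and $\check f\ge\varepsilon/\delta$ in (3.1) yields $\check N_+(y_\delta)\ge\sqrt\varepsilon\,\delta/K$.

Put $D=A_+-\check A_+$. Since $\check C\le C$, (4.10) gives $D(y_\delta)\ge\sqrt\varepsilon\,\delta/K$ once $\delta$ is small relative to $\varepsilon$. To the left of $y_\delta$, the equations (3.3) are unchanged. There $\check A_-=A_-$ and

$$|D'|\le\beta\sqrt{2f/A_+}\;|D|.$$

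By (4.11) and Lemma 3.2, this coefficient is integrable on $(-\infty,\ell_+)$. Hence $D\ge\sqrt\varepsilon\,\delta/K$ on $(-\infty,y_\delta]$. The new crossing point thus lies below $x_0$. Evaluating (3.4) there gives

$$c(\check\mu)\le x_0-\sqrt\varepsilon\,\delta/K.$$

For small $\varepsilon$, this contradicts (4.2) with $\eta=K\varepsilon\delta$. $\square$

## 5. The efficient frontier and the efficient strategy

For an arbitrary $z_1\in(0,1)$, define $\nu$ by (4.5) and consider

$$\min_{G\in\mathbb G}\int_0^1(G-k)^2\nu\quad\text{subject to}\quad
\begin{cases}\int_0^1(G-k)\nu=0,\quad c(G)\le x_0,\\ L\le G\le k\text{ on }(0,z_1),\quad G\ge k\text{ on }(z_1,1).\end{cases} \tag{5.1}$$

The idea of fixing the loss probability comes from Jin and Zhou (2008) and Bi et al. (2018). Theorem 3.1 shows that (5.1) is a convex program.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $k>x_0>L\ge-\infty$.*

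(i) *Problem (2.3) has an optimal portfolio. Its value is the minimum over $z_1\in(0,1)$ of the values of (5.1). Every optimal portfolio is efficient: no admissible portfolio respecting the floor improves one of $m$ and $\widetilde V$ without worsening the other.*

(ii) *The exit law of every optimal portfolio is regular and satisfies (4.6) on $(0,1)$. With $f$ and $A_\pm$ taken from this law, the portfolio is*

$$\pi^*(t)=\sqrt{\frac{2\min\{A_-,A_+\}(x(t))}{f(x(t))}}\;(\sigma^\top)^{-1}e.$$

*Its wealth never reaches the floor.*

(iii) *Two optimal portfolios with the same probability of missing the target coincide. If $w_-(z)=1-w_+(1-z)$, the optimal portfolio is unique.*

(iv) *If $L=-\infty$, the efficient frontier is*

$$\widetilde V=\frac{(k-x_0)^2}{S^2},\qquad S=\max_{0<\widetilde V(\mu)<\infty}\frac{m(\mu)-c(\mu)}{\sqrt{\widetilde V(\mu)}}\in(0,\infty),$$

*where $S$ depends only on $\beta$ and $w_\pm$.*

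**Proof.** By Theorem 3.2(i), every admissible portfolio that respects the floor and has $m\ge k$ gives a law satisfying the constraints of (4.1). Conversely, by Proposition 4.1 and Lemmas 4.1–4.3, every solution of (4.1) is regular, with $m=k$ and $c=x_0$. By Theorem 3.2(ii), it is attained by exactly one portfolio, whose wealth stays in $I\subset(L,\infty)$.

The optimal portfolios of (2.3) therefore correspond one-to-one to the solutions of (4.1). This proves existence and (ii). Efficiency follows because every solution of (4.1) has $m=k$.

A feasible point of (5.1) with finite objective is feasible for (4.1), with the same objective value. A solution of (4.1) is feasible for (5.1) with $z_1=F(k)$. This completes (i).

By strict convexity, two solutions of (5.1) agree a.e. on $\{\nu>0\}$. This set contains a dense open set, so the solutions agree everywhere by left-continuity. If $w_-(z)=1-w_+(1-z)$, then $\nu$ does not depend on $z_1$. The constraints involving $z_1$ can then be dropped, and the same argument gives uniqueness. This proves (iii).

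If $L=-\infty$, the rescaling (4.3) is feasible whenever $m(G)>c(G)$, without the restriction $t\le1$. Minimizing $t^2\widetilde V(G)$ gives (iv). $\square$

**Remark 5.1.** With a known horizon, the optimal wealth can omit an interval around the target (Bi et al., 2018, Remark 4.1). Under bankruptcy prohibition it can equal zero with positive probability, even without distortion (Bielecki, Jin, Pliska, & Zhou, 2005). Theorem 5.1 excludes both features. Wealth that rests at an atom, or crosses a gap in no time, earns no risk premium. By (4.4), the first-order loss from smoothing is then outweighed by a saving of square-root order.

## 6. Examples

**Example 6.1.** Let $\mu$ be uniform on $(0,1)$, and put $\alpha=(\beta+\sqrt{\beta^2+4})/2$. On $(0,1)$, the solutions of (3.3) are $A_-=\alpha^2y^2/2$ and $A_+=(1-y)^2/(2\alpha^2)$. Therefore

$$c(\mu)=\frac1{1+\alpha^2}<\frac12,\qquad s(y)=\min\Big\{\alpha y,\ \frac{1-y}\alpha\Big\}.$$

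**Example 6.2.** A discrete law has $f=0$, so its price is its mean. Let $G_\varepsilon$ be the quantile function of the regular law ${\rm Beta}(\varepsilon,\varepsilon)$, with $\varepsilon\le1$. As $\varepsilon\to0$, this law converges to a fair bet on $\{0,1\}$. By (3.4) and Theorem 3.1(ii), $c(G_\varepsilon)\to1/2$.

Now let $\rho\ge0$ be any pricing kernel for the exit time. By this we mean that $\mathbb E\rho=1$ and $\mathbb E[\rho\,x(\tau)]\le x(0)$ for all bounded admissible wealth processes. The law $G_\varepsilon$ is a mean-preserving spread of the uniform law $G_1$. The Hardy–Littlewood inequality and Example 6.1 give

$$c_\rho(G_\varepsilon)\le c_\rho(G_1)\le\frac1{1+\alpha^2}.$$

Thus $\sup_\rho c_\rho(G_\varepsilon)<c(G_\varepsilon)$ for small $\varepsilon$. Even all pricing kernels together do not describe the budget set.

The last result shows that convexity depends on the law of the exit time.

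**Proposition 6.1.** *Let $d=1$, $\Pi=\mathbb R$ and $\theta>0$. Let $\tau$ be independent of the market, equal to 1 with probability $\varepsilon$ and to 3 otherwise. For all sufficiently small $\varepsilon>0$, the price defined by the right side of (3.8) is not convex on $\mathbb G$.*

**Proof.** Let $x_1(\cdot)$ and $x_2(\cdot)$ replicate $Z_1=\mathbf 1_{W(3)>0}$ and $Z_2=\mathbf 1_{W(3)>1}$. With $\mathcal N$ the standard normal distribution function,

$$Y_i:=x_i(1)=\mathcal N\Big(\frac{W(1)-2\theta-(i-1)}{\sqrt2}\Big).$$

The density of $Y_1$ tends to zero at 1, while the density of $Y_1+Y_2$ is continuous and positive there. So there is a Lipschitz function $\chi\ge0$, with compact support in $(0,1)$, such that

$$\mathbb E\chi(Y_1+Y_2)>\mathbb E\chi(Y_1). \tag{6.1}$$

Let $G_i^\varepsilon$ be the quantile function of $x_i(\tau)$. It takes values in $(0,1)$ only on an interval of length $\varepsilon$. For small $\varepsilon$, the interval for $i=1$ lies to the left of the interval for $i=2$. Hence $\int\chi(G_1^\varepsilon+G_2^\varepsilon)=\varepsilon\,\mathbb E\chi(Y_1)$.

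Suppose that the price is convex along a sequence $\varepsilon\to0$. Being positively homogeneous, it is then subadditive. So there are admissible wealth processes $x^\varepsilon$ with $x^\varepsilon(0)\le x_1(0)+x_2(0)+\varepsilon$, whose exit quantile functions are within $\varepsilon^2$ of $G_1^\varepsilon+G_2^\varepsilon$ in $L^2$. In particular,

$$\mathbb E\chi(x^\varepsilon(1))\le\mathbb E\chi(Y_1)+O(\varepsilon). \tag{6.2}$$

The variables $x^\varepsilon(3)$ converge in law to $Z=Z_1+Z_2$, and their squares are uniformly integrable. With $\rho$ the pricing kernel for date 3,

$$\mathbb E[\rho\,x^\varepsilon(3)]=x^\varepsilon(0)\le\mathbb E[\rho Z]+\varepsilon.$$

Now $\rho$ is atomless and $Z$ is a nonincreasing function of $\rho$. Hence $(\rho,Z)$ is the only coupling of these two laws that minimizes the expected product (Jin & Zhou, 2008, Theorem B.1). It follows that $(\rho,x^\varepsilon(3))$ converges in law to $(\rho,Z)$, and so $x^\varepsilon(3)\to Z$ in $L^2$. Taking prices at date 1 gives $x^\varepsilon(1)\to Y_1+Y_2$ in probability. Then (6.2) contradicts (6.1). $\square$

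## 7. Conclusion

For an independent exponential exit time and constant market coefficients, the crossing point of the two equations (3.3) takes the place of Dybvig's formula. The resulting price is nonlinear but convex, which is what the quantile approach needs. Under Assumption 2.2, it yields efficient behavioral mean-variance strategies for every target above the initial wealth, with cone constraints and a wealth floor, and it shows that their exit laws are regular.

Two questions remain. First, the optimal quantile is obtained through convex programs rather than in closed form, and we have not determined whether the optimal loss probability is always unique. Second, Proposition 6.1 raises the problem of describing all exit-time distributions for which the price is convex.

## Appendix A. The proof of Lemma 3.1

*The second equation.* Existence follows from Carathéodory's theorem, because the right side is continuous in $N_+$ and is bounded on $[t,t_1)$ by $\sqrt{2\phi\,(C(t)+\beta|N_+|)}$. The right side is also nonincreasing in $N_+$. Wherever a subsolution $N$ exceeds a solution $N_+$, we therefore have $(N-N_+)'\ge0$. A positive difference would persist up to $t_1$, contrary to the boundary condition. This proves comparison and uniqueness.

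*The first equation.* The map

$$(TN)(t)=\int_{t_0}^t\sqrt{2\phi\,(P+\beta N)^+}$$

preserves order. On $(t_0,t]$ it also preserves the bound $N\le M$ for every sufficiently large $M$. Starting from any subsolution, such as zero, its iterates increase to a solution. It remains to prove uniqueness, on $J$ or on an initial subinterval.

Two solutions $N$ and $\tilde N$ are nonnegative and vanish on $\{P=0\}$. On $\{P>0\}$, put

$$D=|N-\tilde N|,\qquad \Sigma=\sqrt{P+\beta N}+\sqrt{P+\beta\tilde N}.$$

Then $D'=\beta\sqrt{2\phi}\,D/\Sigma$. The function $\Sigma$ is nondecreasing, with $\Sigma'\ge\beta\sqrt{2\phi}$ a.e. Hence $D/\Sigma$ is nonincreasing. Since $D/\Sigma\le\sqrt{D/\beta}$ tends to zero at the left end of $\{P>0\}$, we conclude that $D=0$. $\square$
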